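# Minimax Rates for the Treatment Effect CDF of a Smooth Blip with Isolated Critical Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The blip is the average treatment effect given $d$ covariates. Levy and van der Laan (2018) estimate its CDF by kernel smoothing, under regularity conditions on the CDF that can fail at critical values of the blip. We determine the minimax rate for the whole CDF in Kolmogorov distance, including the logarithms, when critical values are present.

We assume that the covariates have a Lipschitz density bounded below on a cube, and that treatment probabilities are bounded below. The gradient of the blip, on the cube and along each facet, may vanish at boundedly many unknown points, to order at most $m-1$. The outcome regressions are $s$-Hölder with $s>\max(d,2m-2)$.

The rate has four regimes. The one-dimensional rate $(\log n/n)^{s/(2s+1)}$ is attainable exactly when $d\ge 2m-1$. Below that threshold the rate is polynomially slower, and it improves as $d$ increases. A plug-in estimator with a spatially varying bandwidth attains these rates without knowing $m$. For even $m$ we also give a polynomial blip at which the oracle version of the kernel smoothed estimator is polynomially slower, for any fixed bounded kernel of compact support and any small bandwidth common to all levels.

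## 1 Background and Motivation

Let $b(W)$ be the average treatment effect in the stratum with covariates $W$. Its CDF, $F(t)=\Pr(b(W)\le t)$, gives the share of the population whose expected benefit is at most $t$. Levy and van der Laan (2018) smooth $F$ with a kernel of order $J$ and bandwidth $\delta$, and construct a targeted maximum likelihood estimator (TMLE) of the smoothed parameter. They obtain variance $O(1/(n\delta))$ for Lipschitz $F$ and bias $O(\delta^J)$ for smooth $F$, as in one-dimensional density estimation. They propose this as a route to inference on $F$ itself.

A smooth blip need not have a smooth CDF. Their first simulation uses $b(w)=\operatorname{expit}(1+3.5w)-\operatorname{expit}(w)$ with one normal covariate. This blip is analytic and attains a maximum $t_0$. Hence $F(t_0)-F(t_0-x)\ge c\sqrt x$ for small $x$, and $F$ is not Lipschitz. We ask how well any method can estimate $F$ in the presence of such critical values.

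Regular values, where $\nabla b$ does not vanish on $\{b=t\}$, have been studied in detail. Chernozhukov, Fernández-Val and Luo (2018) prove Hadamard differentiability of $b\mapsto F(t)$ there. The closest work to ours is Chen and Gao (2025). They show that an integral over the upper contour set of an $s$-smooth regression, at a regular value, has minimax rate $n^{-s/(2s+1)}$ when $s$ is large enough relative to $d$. Chen, Chen and Gao (2025) apply this to treatment rules. Munch and Gerds (2026) study nonparametric inference for $F$, and Bonvini, Kennedy and Keele (2023) give minimax rates for the level sets themselves. We know of no published minimax rate for $F$ in terms of the order of the critical points.

Theorem 3.1 gives that rate for isolated critical points of any finite order. For nondegenerate critical points ($m=2$), under the model of Section 2 with $s>\max(d,2)$, the results are as follows.

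| Covariates | Minimax rate in Kolmogorov distance (Theorem 3.1) | Lower bound for oracle kernel smoothing with a common bandwidth (Theorem 8.1) |
|---|---|---|
| $d=1$ | $n^{-s/(4s+2)}$ | $n^{-1/5}$ |
| $d=2$ | $n^{-s/(2s+2)}\log n$ | $n^{-1/3}$ |
| $d\ge3$ | $(\log n/n)^{s/(2s+1)}$ | $n^{-d/(2d+2)}$ |

A heuristic explains why dimension helps. At distance $r$ from a critical point the gradient may be as small as $r^{m-1}$, and a level set has area about $r^{d-1}$. The average of $b$ over that piece can be estimated with error $(nr^{d-1})^{-s/(2s+1)}$. This error enters $F$ with weight $r^{d-m}$. In high dimension the small weight compensates for the scarcity of data near the critical point, and in low dimension it does not.

The proof borrows two classical ideas. One is to write the density of $b(W)$ by integrating by parts against $\nabla b/|\nabla b|^2$, as in Malliavin calculus (Nualart, 2006). The other is to control a smooth function through the algebraic complexity of its Taylor polynomial (Yomdin, 1983).

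## 2 Data

We observe $n$ independent copies of $O=(W,A,Y)\sim P$, with $W\in\mathcal W=[-1,1]^d$, $A\in\{0,1\}$ and $Y\in[0,1]$. Write $p$ for the density of $W$, $g(a\mid w)$ for the treatment mechanism, and $\bar Q(a,w)=E[Y\mid A=a,W=w]$. The blip is $b=\bar Q(1,\cdot)-\bar Q(0,\cdot)$.

A function has $s$-Hölder norm at most $L$ if it extends to $\mathbb R^d$ with all derivatives up to order $\lceil s\rceil-1$ bounded by $L$, and with those of top order Hölder of exponent $s-\lceil s\rceil+1$ and constant $L$.

For an integer $m\ge2$, the model $\mathcal M=\mathcal M(d,m,s,L)$ consists of all $P$ satisfying the following.

- **(A1)** On $\mathcal W$, the density $p$ is $L$-Lipschitz, $1/L\le p\le L$, and $g(a\mid w)\ge1/L$ for both $a$.
- **(A2)** Both $\bar Q(0,\cdot)$ and $\bar Q(1,\cdot)$ have $s$-Hölder norm at most $L$.
- **(A3)** There is a nonempty set $Z\subset\mathcal W$ of at most $L$ points such that
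$$|\nabla b(w)|\ge L^{-1}\operatorname{dist}(w,Z)^{m-1}\qquad(w\in\mathcal W).$$
On each facet $\{w_i=\pm1\}$, the same inequality holds for the tangential gradient, which omits the $i$th coordinate.

For $d=1$ the facet condition just says that $\pm1\in Z$. None of $p$, $g$ and $Z$ is known.

A smooth blip whose critical points on the cube and on each facet are nondegenerate satisfies (A3) with $m=2$ and some $L$. This is the generic case. A real analytic blip with finitely many such critical points satisfies (A3) for some $m$ and $L$, by the inequality of Łojasiewicz (1959).

Throughout, $n$ is large, and $c,C$ are positive constants that depend on the fixed parameters but not on $n$ or $P\in\mathcal M$. Gradients of Lipschitz functions are understood almost everywhere. We write $\operatorname{rms}(X)=(EX^2)^{1/2}$ and
$$h_0=n^{-1/(2s+d)}.$$

## 3 Parameter of Interest and Its Minimax Rate

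Our parameter is $F(t)=E_P\,\mathbb I(b(W)\le t)$. Under consistency and the randomization assumption, it is the CDF of $E[Y_1-Y_0\mid W]$.

**Theorem 3.1.** *Let $d\ge1$ and $m\ge2$ be integers, let $s>\max(d,2m-2)$, and let $L$ be sufficiently large depending on $(d,m,s)$.*

*(a) The minimax risk $\inf_{\hat F}\sup_{P\in\mathcal M}\operatorname{rms}(\|\hat F-F\|_\infty)$ has exact order*
$$
\varepsilon_n=\begin{cases}
n^{-\frac{sd}{m(2s+d)}}, & d<m,\\[2pt]
n^{-\frac{s}{2s+d}}\log n, & d=m,\\[2pt]
n^{-\frac{s+d-m}{2s+d}}, & m<d\le 2m-2,\\[2pt]
(\log n/n)^{\frac{s}{2s+1}}, & d\ge 2m-1 .
\end{cases}
$$

*(b) Fix $t\in(-1,1)$, with $L$ also sufficiently large depending on $t$. The minimax rms error for $F(t)$ has the same order, except that the last line becomes $n^{-s/(2s+1)}$.*

*(c) If the model also requires $p$ to have $(s-1)$-Hölder norm at most $L$, then (a) and (b) hold with the condition $s>d$ weakened to $d<2s-1/s$.*

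*The lower bounds hold even when $p$ and $g$ are known. The estimators attaining the upper bounds use $(d,s,L)$ but not $m$.*

For fixed $m$ and $s>2m-1$, the exponent of $1/n$ increases strictly as $d$ goes from $1$ to $2m-1$. Irrelevant covariates do not produce this gain. They turn a critical point into a segment, which (A3) excludes.

Sections 4 to 6 prove the upper bounds, and Section 7 proves the lower bounds.

## 4 Derivation of the First Order Expansion of the Blip CDF

In this section $s>2m-2$, so that $s>m$ and $s>2$. Let $f$ have $s$-Hölder norm at most $2L$, and put $V=\nabla f/|\nabla f|^2$ wherever $\nabla f\ne0$. Then $V\cdot\nabla f=1$.

### 4.1 Level Sets Where the Gradient Is Small

**Lemma 4.1.** *Let $K$ be $\mathcal W$ or one of its facets, of dimension $d'\ge1$. Compute gradients, $V$ and volumes within $K$. Let $0<\ell\le r\le C_0$, and let the Borel set $E\subset K$ be covered by at most $C_0$ balls of radius $C_0\ell$. Suppose $|\nabla f|\ge r^{m-1}/C_0$ at all points of $K$ within $\ell/2$ of $E$. Then, for all $t$ and all $x>0$,*
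$$
\int_E|\operatorname{div}V|\le C\ell^{d'-1}r^{1-m},\qquad 
\operatorname{vol}\{w\in E:|f(w)-t|\le x\}\le Cx\,\ell^{d'-1}r^{1-m}.
$$

PROOF: Put $\lambda=r^{m-1}/C_0$. Cover $E$ by boundedly many cubes $B\subset K$ that meet $E$ and have side comparable to a small multiple of $\ell$. On each of them $|\nabla f|\ge\lambda$, and it suffices to treat one.

Let $q$ be the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$ at the center of $B$. On $B$,
$$|\nabla(f-q)|\le C\ell^{s-1},\qquad|\nabla^2(f-q)|\le C\ell^{s-2}.$$
Since $s>m$, taking the multiple small enough also gives $|\nabla(f-q)|\le\lambda/2$.

Let $V_q=\nabla q/|\nabla q|^2$. The first and second derivatives of $z\mapsto z/|z|^2$ are $O(|z|^{-2})$ and $O(|z|^{-3})$. Hence
$$
|\operatorname{div}V-\operatorname{div}V_q|\le C\Big(\frac{\ell^{s-2}}{\lambda^2}+\frac{\ell^{s-1}}{\lambda^3}\Big)\le\frac{C}{\ell\lambda},
$$
where we used $\ell^{s-1}\le C\lambda$ and $\ell^s\le C\lambda^2$.

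On a segment of $B$ parallel to the $i$th axis, the $i$th coordinate of $V_q$ is a rational function of bounded degree, with absolute value at most $2/\lambda$. It has boundedly many intervals of monotonicity, so its variation is at most $C/\lambda$. Fubini's theorem gives $\int_B|\operatorname{div}V_q|\le C\ell^{d'-1}/\lambda$. This proves the first bound.

For the second, let $\phi(y)$ be $y-t$ truncated to $[-x,x]$. Level sets of $f$ in $B$ have measure zero, so the divergence theorem gives
$$
\operatorname{vol}\{w\in B:|f-t|\le x\}=\int_BV\cdot\nabla(\phi\circ f)\le x\Big(\int_{\partial B}|V|+\int_B|\operatorname{div}V|\Big)\le \frac{Cx\ell^{d'-1}}{\lambda}.
$$
QED

### 4.2 The Derivative and an Exact Remainder

Let $\nu$ be the outward normal of $\mathcal W$. For a bounded Borel function $\phi$ and a Lipschitz vector field $X$, define
$$
\langle\phi,X\rangle=\int_{\mathcal W}\phi\operatorname{div}X-\int_{\partial\mathcal W}\phi\,X\cdot\nu .
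$$
If $\phi$ is Lipschitz, this equals $-\int_{\mathcal W} X\cdot\nabla\phi$.

For a Lipschitz function $v$ whose support contains no critical point of $f$, set
$$T^f_v(t)=\langle\mathbb I(f\le t),vV\rangle .$$
This is linear in $v$, right continuous in $t$, and zero for $t<\min f$. Its total variation satisfies
$$
\sup_t|T^f_v(t)|\le \operatorname{TV}(T^f_v)\le\int_{\mathcal W}|\operatorname{div}(vV)|+\int_{\partial\mathcal W}|vV|.\tag{1}
$$

For continuous $\phi$ of compact support, Fubini's theorem gives
$$\int\phi(t)T^f_v(t)\,dt=\Big\langle\int_f^\infty\phi,\ vV\Big\rangle=\int_{\mathcal W}\phi(f)\,v .$$
So $T^f_v$ is a density for the image of $v\,dw$ under $f$. By right continuity, $v\ge0$ implies $T^f_v(t)\ge0$ at every $t$.

**Lemma 4.2.** *Let $u$ and $e$ be Lipschitz on $\mathcal W$, with no critical point of $f$ in the support of $u$. Put $\Delta=\mathbb I(f+e\le t)-\mathbb I(f\le t)$. For every $t$,*
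$$
\int u\Delta=-T^f_{ue}(t)+R_2(t),\qquad 
R_2(t)=\langle(t-f-e)\Delta,\,uV\rangle-\int\Delta\,uV\cdot\nabla e .
$$

PROOF: The function $G=(t-f-e)_+-(t-f)_+$ is Lipschitz. Almost everywhere on the support of $u$,
$$V\cdot\nabla G=-\Delta-\mathbb I(f+e\le t)\,V\cdot\nabla e.$$
Therefore
$$\int u\Delta=\langle G,uV\rangle-\int\mathbb I(f+e\le t)\,uV\cdot\nabla e .$$
The product rule gives
$$T^f_{ue}(t)=\langle e\,\mathbb I(f\le t),uV\rangle+\int\mathbb I(f\le t)\,uV\cdot\nabla e .$$
Add the two identities and use $G+e\,\mathbb I(f\le t)=(t-f-e)\Delta$. QED

## 5 The Variable Bandwidth Plug-in Estimator

We split the data into three parts. To simplify notation we let each part have size $n$, which changes only constants. The first part locates the critical points, the second fits the blip, and the third supplies the distribution of $W$.

### 5.1 Local Polynomial Fits

For $h\le1$, place a regular grid of mesh $2/\lceil2/h\rceil$ on $\mathcal W$. Let $\varphi_z$ be the tensor product hat function at node $z$, so that $\sum_z\varphi_z=1$.

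In arm $a$, fit a polynomial $\hat q_{a,z}$ of degree $\lceil s\rceil-1$ by least squares to the observations with $W_i$ in the support of $\varphi_z$. Use zero if the fit is not unique. Put
$$\hat b_h=\sum_z\varphi_z\,(\hat q_{1,z}-\hat q_{0,z}).$$

We call $(W_i,A_i)_{i\le n}$ the design. Given the design, the residuals $\xi_i=Y_i-\bar Q(A_i,W_i)$ are independent, centered and bounded by one. The next lemma collects standard facts.

**Lemma 5.1.** *Let $d<2s+1$, and take $O(\log n)$ deterministic bandwidths in $[cn^{-1/(2s+1)},1]$. Outside a set of designs of probability $O(1/n)$, each of these bandwidths admits a decomposition*
$$\hat b_h-b=\beta_h+\sum_i\omega_{h,i}\,\xi_i,$$
*where $\beta_h$ and $\omega_{h,i}$ are Lipschitz functions that do not depend on the residuals, and:*

1. *$|\beta_h|+h|\nabla\beta_h|\le Ch^s$.*
2. *$|\omega_{h,i}(w)|+h|\nabla\omega_{h,i}(w)|\le C(nh^d)^{-1}\,\mathbb I(|w-W_i|\le Ch)$.*
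3. *Every ball of radius $r\ge h$ contains at most $Cnr^d$ of the $W_i$.*
4. *The supremum of $|\hat b_h-b|$ over a fixed ball of radius $O(h)$ has conditional rms $O(h^s+(nh^d)^{-1/2})$.*
5. *With conditional probability $1-O(1/n)$, simultaneously on $\mathcal W$ and for all these $h$,*
$$|\hat b_h-b|+h|\nabla(\hat b_h-b)|\le C\Big(h^s+\sqrt{\log n/(nh^d)}\Big).$$

PROOF: Use monomials in $(w-z)/h$, and divide each local Gram matrix by $nh^d$. By (A1), its expectation has eigenvalues in $[c,C]$. Since $nh^d$ is at least a positive power of $n$, Bernstein's inequality and a union bound give the same property for all the empirical matrices, with probability $1-O(1/n)$.

The entries for the constant monomial give item 3. The least squares formula and $|\nabla\varphi_z|\le C/h$ give item 2. The fit reproduces polynomials and the Taylor remainder is $O(h^s)$, which gives item 1.

By Hoeffding's inequality, the noise in each local coefficient is conditionally sub-Gaussian with scale $C(nh^d)^{-1/2}$. Item 4 involves boundedly many coefficients, and item 5 involves polynomially many. QED

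### 5.2 Locating the Critical Points

Compute $\hat b_{h_0}$ from the first sample. Fix a finite $h_0^s$-net, in supremum norm on $\mathcal W$, of the $s$-Hölder ball of radius $2L$. Let $\tilde b$ be its element closest to $\hat b_{h_0}$.

Combine Lemma 5.1 with the interpolation inequality $\|\nabla f\|_\infty\le C(h_0^{-1}\|f\|_\infty+h_0^{s-1})$, which holds for functions of bounded $s$-Hölder norm. With probability $1-O(1/n)$,
$$
\|\tilde b-b\|_\infty+h_0\|\nabla\tilde b-\nabla b\|_\infty\le Ch_0^s\sqrt{\log n}.\tag{2}
$$
In particular, the gradient error is $o(h_0^{m-1})$.

Consider pairs $(\mu,Z')$, where $\mu$ is an integer with $2\le\mu<1+s/2$, and $Z'$ is a nonempty set of at most $L$ points from a fixed grid in $\mathcal W$ of mesh at most $h_0^2$. Call the pair *admissible* if
$$|\nabla\tilde b(w)|\ge(2L)^{-1}\operatorname{dist}(w,Z')^{\mu-1}\quad\text{whenever }\operatorname{dist}(w,Z')\ge h_0,$$
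and the same holds for the tangential gradient on each facet. Choose an admissible pair $(\hat\mu,\hat Z)$ with the smallest $\mu$. If there is none, report the CDF of a point mass at zero.

On the event (2), rounding the true $Z$ to the grid gives an admissible pair with $\mu=m$. So $\hat\mu\le m$. Write $\rho(w)=\operatorname{dist}(w,\hat Z)$. Since $\rho$ is bounded, both $f=\tilde b$ and $f=b$ then satisfy
$$
|\nabla f|\ge c\rho^{m-1}\ \text{ on }\{\rho\ge h_0\},\quad\text{and likewise tangentially on each facet}.\tag{3}
$$
When $d=1$, this forces $\rho(\pm1)<h_0$. We will not need $\hat Z$ to be close to $Z$.

### 5.3 Choosing the Bandwidths

Let $r_j=2^jh_0$ for $0\le j\le N$, where $N\asymp\log n$ is the first index with $r_N\ge2\sqrt d$. Let $\theta$ equal $1$ on $[0,4]$, equal $0$ on $[8,\infty)$, and be linear in between. Define
$$\chi_0=\theta(\rho/r_0),\qquad \chi_j=\theta(\rho/r_j)-\theta(\rho/r_{j-1})\quad(j\ge1).$$
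These functions are nonnegative, sum to one, and satisfy $|\nabla\chi_j|\le C/r_j$. Within $\mathcal W$ they are supported on
$$S_0=\{\rho\le8h_0\},\qquad S_j=\{2r_j\le\rho\le8r_j\}\quad(j\ge1).$$

Take $\kappa_j=j+1$ to estimate the whole CDF, and $\kappa_j=1$ to estimate it at one point. Set
$$
h_j=\Big(\frac{\kappa_j}{n\,r_j^{d-1}}\Big)^{1/(2s+1)}.\tag{4}
$$
This agrees with $h_0$ at $j=0$. We have $cn^{-1/(2s+1)}\le h_j\le \min(r_j,1)$, and consecutive bandwidths are comparable.

Compute the fits $\hat b_{h_j}$ from the second sample, and let $P_n$ be the empirical measure of the third. The estimator is
$$
\hat b=\sum_{j=0}^N\chi_j\,\hat b_{h_j},\qquad \hat F(t)=P_n\,\mathbb I(\hat b(W)\le t).
$$
It is a CDF, and it requires no estimate of $g$ or $p$.

## 6 The Remainder Term, Bias and Variance

We condition on a first sample satisfying (2), and on a second design satisfying Lemma 5.1. The excluded events have probability $O(1/n)$, so they contribute $O(n^{-1/2})$ to the rms error.

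Write
$$\hat b-b=\beta+\sum_i\omega_i\xi_i,\qquad \beta=\sum_j\chi_j\beta_{h_j},\qquad\omega_i=\sum_j\chi_j\omega_{h_j,i}.$$
On $S_j$, only indices within $2$ of $j$ contribute. Since $h_j\le r_j$, the bounds of Lemma 5.1 hold on $S_j$ for $\beta$, $\omega_i$ and $\hat b-b$, with $h=h_j$. Items 2 and 3 also give $\sum_i|\omega_i|\le C$.

### 6.1 The Remainder on a Shell

**Lemma 6.1.** *Let $j\ge1$, $f\in\{b,\tilde b\}$ and $u=\chi_jp$. Suppose the Lipschitz function $e$ satisfies $|e|+h|\nabla e|\le\epsilon$ on $S_j$, where $h\le r_j$. Then the remainder in Lemma 4.2 satisfies*
$$\sup_t|R_2(t)|\le C\,r_j^{d-m}\,\epsilon^2\big(h^{-1}r_j^{1-m}+r_j^{2-2m}\big).$$

PROOF: Write $r=r_j$. At points of $S_j$ where $\Delta\ne0$, both $|f-t|$ and $|t-f-e|$ are at most $\epsilon$. By (3) and Lemma 4.1, these points have volume at most $C\epsilon r^{d-m}$. Those on $\partial\mathcal W$ have surface measure at most $C\epsilon r^{d-1-m}$. For $d=1$, the set $S_j$ misses the boundary.

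On $S_j$ we have
$$|uV|\le Cr^{1-m},\qquad|\operatorname{div}(uV)|\le C(r^{-m}+r^{2-2m}).$$
Substitute these bounds into the formula for $R_2$, and use $1/r\le1/h$. QED

### 6.2 Order of the Bias and Variance on a Shell

A union bound over levels would cost a factor $\sqrt{\log n}$ on every shell, which is too much near a critical point. The next lemma shows that shell $j$ costs only $\sqrt{j+1}$.

**Lemma 6.2.** *Let $j\ge1$ and $f\in\{b,\tilde b\}$. Let $u=\chi_j\pi$, where $0\le\pi\le L$ is $L$-Lipschitz and fixed given the first sample. If $\kappa_j=j+1$, then*
$$\operatorname{rms}\Big(\sup_t\big|T^f_{u(\hat b-b)}(t)\big|\Big)\le Cr_j^{d-m}h_j^s .$$
*If $\kappa_j=1$, the same bound holds at each fixed $t$.*

PROOF: Write $r=r_j$ and $h=h_j$. By (1) and Lemma 4.1 with $\ell=r$, we have $T^f_u\le Cr^{d-m}$. Positivity of $T^f$ then bounds the bias:
$$|T^f_{u\beta}|\le Ch^s\,T^f_u\le Cr^{d-m}h^s .$$

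The noise is $X_t=\sum_i\tau_i(t)\xi_i$, where $\tau_i=T^f_{u\omega_i}$. Positivity gives
$$\sum_i|\tau_i(t)|\le C\,T^f_u(t)\le Cr^{d-m}.$$
Now apply (1) to $v=u\omega_i$, using Lemma 4.1 with $\ell=h$. This gives
$$\sup_t|\tau_i(t)|\le\operatorname{TV}(\tau_i)\le B,\qquad B=\frac{Cr^{1-m}}{nh}.$$
Consequently
$$\sum_i\tau_i(t)^2\le\sigma^2,\qquad \sigma^2=CBr^{d-m}\asymp \frac{r^{2(d-m)}h^{2s}}{\kappa_j},$$
where the last step uses (4). This proves the claim at a fixed $t$.

For the supremum, let $\Lambda(t)$ be the sum of the variations of the $\tau_i$ on $(-\infty,t]$. At most $Cnr^d$ of the $\tau_i$ are nonzero, so
$$\sum_i(\tau_i(t)-\tau_i(t'))^2\le2B\,|\Lambda(t)-\Lambda(t')|,\qquad 2B\Lambda(\infty)\le Cnr^dB^2\le C\sigma^2\frac rh .$$
Partitioning the range of $\Lambda$ shows that the vectors $(\tau_i(t))_i$, $t\in\mathbb R$, can be covered by
$$\mathcal N(x)\le1+C\,\frac rh\,\frac{\sigma^2}{x^2}$$
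Euclidean balls of radius $x$.

The process $X$ is right continuous, vanishes for very negative $t$, and has sub-Gaussian increments in this metric. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.5) gives
$$\operatorname{rms}\big(\sup_t|X_t|\big)\le C\int_0^{2\sigma}\sqrt{\log(1+\mathcal N(x))}\,dx\le C\sigma\sqrt{1+\log(r/h)} .$$
Finally, (4) implies $1+\log(r_j/h_j)\le C(j+1)$. QED

### 6.3 The Neighborhood of the Critical Points

On $S_0$ we do not linearize.

**Lemma 6.3.** *Let $D_0(t)=\int\chi_0p\,\{\mathbb I(\hat b\le t)-\mathbb I(b\le t)\}$. Then*
$$
\operatorname{rms}\big(\sup_t|D_0(t)|\big)\le C\begin{cases}h_0^{sd/m},&d<m,\\ h_0^s\log n,&d=m,\\ h_0^{s+d-m},&d>m.\end{cases}
$$

PROOF: Let $x=\sup_{S_0}|\hat b-b|$. Item 4 of Lemma 5.1 gives $\operatorname{rms}(x)\le Ch_0^s$. Also
$$|D_0(t)|\le L\operatorname{vol}\{w\in S_0:|b(w)-t|\le x\}.$$

Put $r=h_0^{s/m}\le h_0$, and divide $S_0$ according to distance from the true set $Z$. Points within $r$ of $Z$ have volume at most $Cr^d$. Apply Lemma 4.1, using (A3), to each region at distance between $2^ir$ and $2^{i+1}r$ with $2^ir\le h_0$. The rest of $S_0$ is at distance at least $h_0$ from $Z$, and there the lemma applies at scale $h_0$. We obtain
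$$\sup_t|D_0(t)|\le Cr^d+Cx\sum_{i\ge0:\ 2^ir\le h_0}(2^ir)^{d-m}.$$

In the three cases, the sum is $O(r^{d-m})$, $O(\log n)$ and $O(h_0^{d-m})$ respectively. When $d>m$ we also have $r^d\le h_0^{s+d-m}$, because $s>m$. QED

### 6.4 Proof of the Upper Bounds in Theorem 3.1(a) and (b)

The Dvoretzky–Kiefer–Wolfowitz inequality says that an empirical CDF is farther than $x$ from its mean, in supremum norm, with probability at most $2e^{-2nx^2}$ (Massart, 1990). So replacing $P_n$ by $P$ in $\hat F$ costs $O(n^{-1/2})$, which is smaller than every claimed rate.

The remaining error is
$$D_0(t)+\sum_{j=1}^N\int\chi_jp\,\{\mathbb I(\hat b\le t)-\mathbb I(b\le t)\}.$$
Expand the $j$th summand by Lemma 4.2, with $f=b$ and $e=\hat b-b$. Lemma 6.2 bounds its linear term by $Cr_j^{d-m}h_j^s$.

Outside a further event of probability $O(1/n)$, item 5 of Lemma 5.1 and (4) let us apply Lemma 6.1 with $h=h_j$ and
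$$\epsilon^2=C\log n\cdot h_j^{2s}(r_j/h_j)^{d-1}.$$
The remainder divided by $r_j^{d-m}h_j^s$ is then at most
$$C\log n\cdot h_j^{s}(r_j/h_j)^{d-1}\big(h_j^{-1}r_j^{1-m}+r_j^{2-2m}\big).$$
Up to powers of $\log n$, each of its two terms is a geometric sequence in $j$, so it suffices to check the endpoints. At $j=0$ we get $h_0^{s-m}+h_0^{s-2m+2}$. At $j=N$ we get $O(h_N^{s-d})$. Both tend to zero polynomially, so the remainders are negligible.

The shells therefore contribute at most a constant times
$$
\sum_{j=0}^Nr_j^{d-m}h_j^s=h_0^{s+d-m}\sum_{j=0}^N\kappa_j^{s/(2s+1)}2^{j\alpha},\qquad\alpha=\frac{s(d+1-2m)+d-m}{2s+1}.\tag{5}
$$

If $d\le2m-2$, then $\alpha<0$ and (5) is $O(h_0^{s+d-m})$. Since $s>m$, this is at most a constant times the bound in Lemma 6.3. That gives the first three rates.

If $d\ge2m-1$, then $\alpha>0$ and (5) has the order of its last term, $(\kappa_N/n)^{s/(2s+1)}$. The bound in Lemma 6.3 has the order of its first term. That gives the fourth rate, for both choices of $\kappa_j$. QED

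### 6.5 A One-Step Estimator and the Upper Bound in Theorem 3.1(c)

From the first sample, estimate $p$ by projection onto piecewise polynomials of degree $\lceil s\rceil-1$ on a grid of mesh comparable to $h_0$. The uniform bias is $O(h_0^{s-1})$. By Bernstein's inequality, the uniform stochastic error is $O(h_0^s\sqrt{\log n})$ with probability $1-O(1/n)$.

Let $\tilde p$ be the closest element of a finite $h_0^s$-net of the densities allowed by (A1). On that event, $\|\tilde p-p\|_\infty\le Ch_0^{s-1}$. Our estimator is
$$
P_n\big[\chi_0\,\mathbb I(\hat b\le t)+(1-\chi_0)\,\mathbb I(\tilde b\le t)\big]-\sum_{j=1}^NT^{\tilde b}_{\chi_j\tilde p(\hat b-\tilde b)}(t),
$$
truncated to $[0,1]$.

Replacing $P_n$ by $P$ again costs $O(n^{-1/2})$. To see this, write each weight as $\chi=\int_0^1\mathbb I(\chi>x)\,dx$ and apply the same inequality for each $x$. The term with $\chi_0$ then has error $D_0$.

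Apply Lemma 4.2 with $f=\tilde b$, $e=b-\tilde b$ and $u=\chi_jp$. The error on shell $j$ becomes
$$-T^{\tilde b}_{\chi_j\tilde p(\hat b-b)}(t)+T^{\tilde b}_{\chi_j(p-\tilde p)(b-\tilde b)}(t)-R_2(t).$$
Lemma 6.2 bounds the first term by $Cr_j^{d-m}h_j^s$. By (2), positivity of $T^{\tilde b}$, and Lemma 6.1 with $h=h_0$, the other two are together at most
$$C\log n\cdot r_j^{d-m}h_0^{2s}\big(h_0^{-1}r_j^{1-m}+r_j^{2-2m}\big).$$

This is again a sum of two geometric sequences. At $j=0$ it is polynomially smaller than $h_0^{s+d-m}$. At $j=N$ it is $O(h_0^{2s-1}\log n)$, which is polynomially smaller than $n^{-s/(2s+1)}$ when $d<2s-1/s$. Its sum over $j$ is therefore negligible compared with (5), and the proof ends as in Section 6.4. QED

## 7 Lower Bounds

We use two standard testing bounds (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose the parameter values under $P_0,\dots,P_M$ are pairwise at least $2x$ apart. Then every estimator has error at least $x$ with probability at least $1/4$ under one of these distributions, in either of two cases:

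- $M=1$ and $\mathrm{KL}(P_1^n,P_0^n)\le1/2$.
- $M$ is large and $\mathrm{KL}(P_i^n,P_0^n)\le(\log M)/10$ for all $i$.

### 7.1 Proof of the Lower Bounds in Theorem 3.1

Take $W$ uniform, $g=1/2$, and $Y$ binary with
$$\bar Q(a,w)=\tfrac12+(a-\tfrac12)\,b(w).\tag{6}$$
For two blips bounded away from $\pm1$, the divergence between the samples is at most $Cn\|b-b'\|_{L^2}^2$.

Fix $t\in(-1,1)$, taking $t=0$ for part (a). Put
$$b_0=t+\gamma H,\qquad H(w)=w_1^m-\sum_{i=2}^dw_i^m,\qquad\gamma=\frac{1-|t|}{2d}.$$
For large $L$, this blip satisfies (A2) and (A3) with room to spare. The set $Z$ consists of the origin and the centers of the facets. Let $\psi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

**The case $d\le2m-2$.** Let $\eta=c_1h_0^s$, with $c_1$ small, and set
$$b_\pm(w)=b_0(w)\pm\eta\,\psi(|w|/h_0).$$
The perturbation has bounded $s$-Hölder norm. Its gradient vanishes unless $h_0\le|w|\le2h_0$, and there it is $O(h_0^{s-1})=o(h_0^{m-1})$. So both distributions lie in $\mathcal M$.

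The divergence is at most $Cn\eta^2h_0^d=Cc_1^2\le1/2$. The two CDFs satisfy
$$F_-(t)-F_+(t)\ge2^{-d}\operatorname{vol}(U),\qquad U=\{|w|\le h_0:\ |\gamma H(w)|<\eta\}.$$
The set $U$ contains a ball of radius $c\eta^{1/m}$. Hence $\operatorname{vol}(U)\ge ch_0^{sd/m}$, which settles $d<m$.

Now let $d\ge m$. Take $w'=(w_2,\dots,w_d)$ with positive coordinates and $\eta^{1/m}\le|w'|\le ch_0$, and put $y=\sum_{i\ge2}w_i^m$. Then $(w_1,w')\in U$ whenever
$$y^{1/m}\le w_1<(y+\eta/\gamma)^{1/m}.$$
This interval has length at least $c\eta|w'|^{1-m}$. Integrating over $w'$ gives
$$\operatorname{vol}(U)\ge c\eta\int_{\eta^{1/m}}^{ch_0}r^{d-m-1}\,dr .$$
Since $s>m$, this is at least $ch_0^s\log n$ when $d=m$, and at least $ch_0^{s+d-m}$ when $d>m$. These are the first three lower bounds, both at the level $t$ and in Kolmogorov distance.

**The case $d\ge2m-1$.** At $w^*=(\frac12,\frac12,0,\dots,0)$ we have $b_0=t$ and $\partial_1b_0>0$. Let $0\le\zeta\le1$ be a smooth cutoff, equal to one near $w^*$ and supported in a small interior ball on which $\partial_1b_0\ge c$.

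Let $h=c_1(\kappa/n)^{1/(2s+1)}$, with $\kappa=\log n$ for (a) and $\kappa=1$ for (b). For integers $0\le i\le h^{-1/2}$, define
$$t_i=t+6ih,\qquad b^{(i)}=b_0+h^s\,\zeta\,\psi\big((b_0-t_i)/h\big).$$
Derivatives of the perturbation of order $j\le\lceil s\rceil$ are $O(h^{s-j})$, so these distributions lie in $\mathcal M$. Each has divergence at most $Cnh^{2s+1}=Cc_1^{2s+1}\kappa$ from the distribution with blip $b_0$.

The levels $t_i$ tend to $t$ uniformly, and so
$$F_0(t_i)-F^{(i)}(t_i)\ge\Pr\big(\zeta(W)=1,\ t_i-h^s<b_0(W)\le t_i\big)\ge ch^s .$$
For $l\ne i$ we have $F^{(l)}(t_i)=F_0(t_i)$. Indeed, wherever $b^{(l)}\ne b_0$, both are within $3h$ of $t_l$. All these CDFs are therefore pairwise at least $ch^s$ apart.

For (a), the logarithm of the number of alternatives is at least $c\log n$, and the second testing bound applies when $c_1$ is small. For (b), apply the first testing bound to $b_0$ and $b^{(0)}$.

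We used only the uniform density and never used $s>d$, so the lower bounds in (c) follow too. QED

### 7.2 The Obstruction Is Local

The powers of $n$ in the first three regimes do not depend on our special choice of $b_0$.

**Theorem 7.1.** *Let $s>m$, and let $P$ be any distribution with $W\in\mathbb R^d$ and binary $Y$. Suppose that, in a neighborhood of $w_0$, the density $p$ is bounded above and below, $\bar Q(1,\cdot)$ is bounded away from $0$ and $1$, and $|b(w)-b(w_0)|\le C|w-w_0|^m$.*

*Form $P_\pm$ by adding $\pm c_1h_0^s\,\psi(|w-w_0|/h_0)$ to $\bar Q(1,w)$, with $c_1>0$ small. Then every estimator satisfies*
$$\|\hat F-F\|_\infty\ge c\max\big(h_0^{sd/m},\,h_0^{s+d-m}\big)$$
*with probability at least $1/4$ under $P_+$ or $P_-$.*

PROOF: As above, the divergence is at most $1/2$, and $F_--F_+\ge ch_0^{sd/m}$ at the level $b(w_0)$. The function $F_--F_+$ has integral $E[b_+(W)-b_-(W)]\ge ch_0^{s+d}$. It vanishes outside an interval of length $Ch_0^m$, so its supremum is also at least $ch_0^{s+d-m}$. QED

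This applies, with $d=1$ and $m=2$, at the maximum of the simulated blip from Section 1. For any $s>2$, no estimator has Kolmogorov error of smaller order than $n^{-s/(4s+2)}$ throughout an $s$-Hölder neighborhood of that outcome regression. That rate is slower than $n^{-1/4}$ for every $s$.

## 8 Comparison with Kernel Smoothing

Let $k$ be a bounded kernel supported on $[-1,1]$ with $\int k=1$. The smoothed parameter of Levy and van der Laan (2018) is $\Psi_{\delta,t}=\int k(y)F(t+\delta y)\,dy$. The influence curve they derive is
$$
D^\star_{\delta,t}=-\frac1\delta k\Big(\frac{b(W)-t}{\delta}\Big)\frac{2A-1}{g(A\mid W)}\big(Y-\bar Q(A,W)\big)+\int k(y)\,\mathbb I(b(W)\le t+\delta y)\,dy-\Psi_{\delta,t}.
$$
Under their conditions, the TMLE agrees to first order with the oracle estimator
$$\hat\Psi^{\rm or}_{\delta,t}=\Psi_{\delta,t}+\frac1n\sum_{i=1}^nD^\star_{\delta,t}(O_i),$$
which uses the true nuisance parameters. The next result shows that a higher kernel order cannot make this estimator optimal.

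**Theorem 8.1.** *Let $m$ be even. In the randomized trial (6), take $b(w)=(2d)^{-1}\sum_iw_i^m$. For every kernel as above, there are $c,\delta_0>0$ such that, for all deterministic $\delta\in(0,\delta_0]$,*
$$\sup_t\ \operatorname{rms}\big(\hat\Psi^{\rm or}_{\delta,t}-F(t)\big)\ge c\,n^{-d/\max(d+2m,\ 2d+m)}.$$

PROOF: Put $\gamma=1/(2d)$. By homogeneity, $F(t)=c_0t_+^{d/m}$ for $t\le\gamma$. For fixed $x$ and small $\delta$, the bias at $t=x\delta$ is $c_0\delta^{d/m}G(x)$, where
$$G(x)=\int k(y)(x+y)_+^{d/m}\,dy-x_+^{d/m}.$$
For $z>0$,
$$\int e^{-zx}G(x)\,dx=\Gamma(1+d/m)\,z^{-1-d/m}\Big(\int k(y)e^{zy}\,dy-1\Big).$$
If $G$ vanished identically, the entire function $z\mapsto\int k(y)e^{zy}dy$ would equal one everywhere. This contradicts the Riemann–Lebesgue lemma. So some level has bias at least $c\delta^{d/m}$ in absolute value.

The first term of $D^\star_{\delta,t}$ has mean zero given $W$, and the conditional variance of $Y$ is bounded below. Hence
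$$\operatorname{Var}D^\star_{\delta,t}\ge c\,\delta^{-2}\,E\,k^2\big((b(W)-t)/\delta\big).$$
This is at least $c\delta^{d/m-2}$ at $t=2\delta$, and at least $c/\delta$ at $t=\gamma/2$. The largest mean squared error over $t$ is therefore at least
$$c\big(\delta^{2d/m}+n^{-1}\delta^{-\max(2-d/m,\,1)}\big).$$
Minimizing over $\delta$ gives the claim. QED

This distribution lies in $\mathcal M$ for large $L$. Under the conditions of Theorem 3.1(a), the exponent in Theorem 8.1 is strictly smaller than the minimax exponent:

- For $d\le m$, the comparison reduces to $s>m$.
- For $m<d\le2m-2$, it reduces to $m(s-m)+d(d-m)>0$.
- For $d\ge2m-1$, it reduces to $sm>d$.

## 9 Conclusion

Under (A1) to (A3) with $s>\max(d,2m-2)$, the blip CDF can be estimated at the one-dimensional rate exactly when $d\ge2m-1$. Smoothing in the covariates, with a bandwidth that depends on distance from the critical points, is optimal in all four regimes.

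A Lipschitz CDF does not by itself secure the one-dimensional rate. When $d>m$, summing Lemma 4.1 over all dyadic distances from $Z$ shows that every $F$ in the model is Lipschitz. Yet the rate is slower for $m<d\le2m-2$, and the first such case is $m=3$, $d=4$.

The results also determine the width of simultaneous confidence bands with constant, deterministic width. For any fixed coverage level in $(3/4,1)$, Markov's inequality shows that $\hat F\pm C\varepsilon_n$ has that coverage uniformly over $\mathcal M$ for a suitable $C$. Applying Section 7 to the midpoint of a band shows that no smaller order of width is possible.

Our estimators use $s$ and $L$, and we have not treated adaptation to them. The rates for $s\le2m-2$, and for critical sets of positive dimension, are also left open.
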